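\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{frontmatter}

\title{Finiteness of the packing chromatic number of a lattice always has a periodic witness in two dimensions, but not in three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A $d$-dimensional lattice is a connected, locally finite, $\Z^d$-periodic graph. We prove that a two-dimensional lattice has finite packing chromatic number if and only if it has a periodic packing colouring, which in general needs more colours. Further, we prove that in two dimensions density is the only obstruction, up to one extra colour. Either a fixed positive proportion of the vertices stays uncoloured however many colours are used, or for every $m$ there is a periodic packing colouring once a second copy of colour $m$ is allowed. Both statements fail in every dimension $d\geq 3$, where we construct a lattice with packing chromatic number at most $9$ and no periodic packing colouring with any number of colours. In these dimensions it is undecidable whether the packing chromatic number of a given lattice is finite.
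\end{abstract}

\begin{keyword}
Packing Chromatic Number \sep Periodic Graph \sep Density \sep Aperiodicity \sep Undecidability
\MSC 05C15 \sep 05C63 \sep 03D35
\end{keyword}

\end{frontmatter}

\section{Introduction}

Packing colourings were devised by Goddard et al.\ \cite{Goddard} as a model for assigning frequencies to transmitters, and received their present name in \cite{BKR}. An \emph{$i$-packing} in a graph $G$ is a set of vertices whose pairwise distances exceed $i$. A \emph{packing $k$-colouring} splits $V(G)$ into classes $X_1,\ldots,X_k$, where $X_i$ is an $i$-packing. The least $k$ for which this can be done is the \emph{packing chromatic number} $\chi_p(G)$, and $\chi_p(G)=\infty$ if there is no such $k$. In a \emph{partial $k$-colouring} the classes need not cover $V(G)$, and the uncovered vertices are called \emph{holes}. Every colouring in this paper uses finitely many colours.

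Write $[n]=\{1,\ldots,n\}$. A \emph{$d$-dimensional lattice} is a connected, locally finite graph on a vertex set $\Z^d\times[p]$ for which all translations by $\Z^d$ are automorphisms. It is specified by a finite list of edges, one from each translation class. We call $\{x\}\times[p]$ the \emph{cell} $x$. A colouring has \emph{period $n$} if it is invariant under $n\Z^d$, and is \emph{periodic} if it has some period. The square lattice $P_\Z\Box P_\Z$ and the hexagonal and triangular lattices are two-dimensional. So is $P_m\Box P_\Z\Box P_\Z$, since planarity is not required.

The first thing one asks about a lattice is whether its packing chromatic number is finite. For the square lattice it is \cite{Goddard}. Soukal and Holub \cite{SH} coloured this lattice with $17$ colours, Martin, Raimondi, Chen and Martin \cite{MRCM} found a $15$-colouring of period $72$, and Subercaseaux and Heule \cite{SubH} proved that $15$ is optimal. The hexagonal lattice can be coloured with $7$ colours \cite{FKL}. On the other hand, the packing chromatic number is infinite for the triangular and cubic lattices \cite{FR}, and already for two layers of the square lattice \cite{FKL}. See \cite{Survey} for a survey.

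These results rest on two methods. Finiteness is shown by exhibiting a periodic pattern, and infiniteness by bounding the density that the colours can cover. To make the second method precise, measure the density of a set of vertices by its number of vertices per cell in $[-n,n]^d$, as $n\to\infty$. Let $h_k$ be the infimum, over all partial $k$-colourings of $G$, of the lower density of the holes. The sequence $h_k$ is non-increasing, and we call
\[ h(G)=\lim_{k\to\infty}h_k \]
the \emph{deficiency} of $G$. If $h(G)>0$ then $\chi_p(G)=\infty$.

\vspace{0.2cm}
\noindent\textbf{Further related work}.
It is well known that one-dimensional pieces can be coloured with large colours alone. The infinite path can be coloured with $k,\ldots,3k+2$ \cite{Goddard}, and $\chi_p(G\Box P_\Z)$ is finite for every finite $G$ \cite{FKL}. Ekstein, Holub and Lidick\'y \cite{EHL}, improving bounds of Togni \cite{Togni}, colour distance graphs by putting a known pattern on wide strips and spending new colours on the bands between them. This is the closest antecedent of Theorem~\ref{thm:periodic}. Colourings of particular lattices with other sequences of packing distances are studied in \cite{GKT}, and density certificates for particular distance graphs in \cite{Zhang}.

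For ordinary colourings, every lattice has a periodic proper colouring with some number of colours. Abrishami et al.\ \cite{AEGHKM} show that this can fail for other quasi-transitive graphs. Berger \cite{Berger} proved that tiling by Wang tiles is undecidable, and Burr \cite{Burr} proved undecidability for colouring doubly periodic graphs with a fixed number of colours. Such reductions do not address finiteness of $\chi_p$, because additional colours can be spent on breaking the encoded constraints. To prevent this we use error-correcting self-simulation, an idea due to G\'acs \cite{Gacs} and developed for tilings by Durand, Romashchenko and Shen \cite{DRS}.

\vspace{0.2cm}
\noindent\textbf{Our story}.
Martin et al.\ \cite{MRCM} remark on how little theory lies behind the computations in this area, and they ask whether a packing $k$-colouring of the square lattice implies a periodic one. For that lattice the answer is now known to be yes, because the lower bound of \cite{SubH} meets their periodic colouring. This says nothing about any other lattice. We therefore ask whether the two methods above are complete. Must a colourable lattice have a periodic colouring? Must an uncolourable lattice be uncolourable for reasons of density?

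\vspace{0.2cm}
\noindent\textbf{Our contribution}.
In two dimensions the first method is complete. An \emph{$n$-box} is the union of the cells in an $n\times n$ square of $\Z^2$. When we colour a box, distances are still measured in $G$.

\begin{theorem}\label{thm:periodic}
A two-dimensional lattice $G$ has finite packing chromatic number if and only if it has a periodic packing colouring. More precisely, there is an integer $C$, computable from $G$, with the following property. If $n\geq(2k)^C$ and an $n$-box has a packing $k$-colouring, then $G$ has a packing $(2k)^C$-colouring of period $n$.
\end{theorem}

The second method is complete up to one extra colour, whose packing distance may be as large as we please. A colouring of all the vertices is \emph{$m$-relaxed} if two vertices of colour $i$ are at distance greater than $i$ when $i\leq m$, and at distance at least $i$ when $i>m$. After renumbering, this is a packing colouring with a second copy of colour $m$. Equivalently, it is a partial colouring whose holes form an $m$-packing. Packing colourings are $m$-relaxed, and so are $m'$-relaxed colourings with $m'\geq m$.

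\begin{theorem}\label{thm:density}
For a two-dimensional lattice $G$ the following are equivalent.
\begin{itemize}
\item[(i)] $h(G)=0$.
\item[(ii)] For every $m$, $G$ has an $m$-relaxed colouring.
\item[(iii)] For every $m$, $G$ has a periodic $m$-relaxed colouring.
\end{itemize}
\end{theorem}

Both theorems fail from dimension three onwards.

\begin{theorem}\label{thm:three}
Fix $d\geq3$.
\begin{itemize}
\item[(i)] There is a $d$-dimensional lattice $G$ with $\chi_p(G)\leq9$ that has no periodic packing colouring, and indeed no periodic $10$-relaxed colouring, with any number of colours.
\item[(ii)] It is undecidable whether a given $d$-dimensional lattice has finite packing chromatic number, even if this number is promised to be either at most $9$ or infinite.
\end{itemize}
\end{theorem}

Finally, the additional colours in Theorem~\ref{thm:periodic} are needed, and their number has to depend on the lattice.

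\begin{proposition}\label{prop:gap}
For every $M$ there is a two-dimensional lattice $G$ with $\chi_p(G)\leq 9$ whose periodic packing colourings all use at least $M$ colours.
\end{proposition}

Theorems~\ref{thm:periodic} and~\ref{thm:density} are proved in Section~\ref{sec:two}, and the other two results in Section~\ref{sec:three}. The only external results we use are the Lov\'asz Local Lemma and Berger's theorem.

\section{Trimming and recolouring}\label{sec:two}

In this section $G$ is a two-dimensional lattice and $h=h(G)$. Since $G$ is connected and locally finite, we can compute an integer $a\geq1$ such that, for $v$ in cell $x$ and $v'$ in cell $x'$,
\begin{equation}\label{eq:metric}
\|x-x'\|_\infty\leq a\dist(v,v')\qquad\text{and}\qquad\dist(v,v')\leq a(\|x-x'\|_\infty+1).
\end{equation}
In particular, a ball of radius $i$ lies in a $(2ai+1)$-box. All constants implied by $O(\cdot)$ in this section can be computed from $a$ and $p$.

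\begin{lemma}\label{lem:count}
An $i$-packing has $O((1+r/i)(1+r'/i))$ vertices in any $r\times r'$ rectangle of cells. In particular, it has $O(1)$ vertices in any ball of radius $i$, and its upper density is $O(i^{-2})$.
\end{lemma}

\begin{proof}
Cover the rectangle by squares of side $\max(1,\lfloor i/a\rfloor)\geq i/(2a)$. Each square is a single cell or has diameter at most $i$, so it contains at most $p$ vertices of the packing.
\end{proof}

Suppose that an $n$-box $Q$ carries a partial $k$-colouring, with $k\leq n$. To \emph{trim} it is to erase, for every $i$, colour $i$ from all vertices within distance $i$ of $V(G)\setminus Q$. These vertices lie in four $n\times ai$ rectangles along the sides of $Q$. By Lemma~\ref{lem:count}, the number of new holes is at most
\begin{equation}\label{eq:trim}
\sum_{i\leq k}O(n/i)=O(n\log 2k).
\end{equation}
A trimmed colouring conflicts with nothing outside $Q$. We may therefore take any partial $k$-colouring of $G$ and overwrite any family of disjoint translates of $Q$ with copies of the trimmed colouring. The result is again a partial $k$-colouring.

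Let $g(n)$ be the least number of holes in a partial $n$-colouring of an $n$-box.

\begin{lemma}\label{lem:box}
$hn^2-O(n\log 2n)\leq g(n)\leq hn^2+O(n)$.
\end{lemma}

\begin{proof}
Trim an optimal colouring of the box and repeat it with period $n$. By \eqref{eq:trim}, $h\leq h_n\leq (g(n)+O(n\log 2n))/n^2$.

For the other bound, take any partial $k$-colouring of $G$ and erase the colours greater than $n$. The erased set has upper density at most $\sum_{i>n}O(i^{-2})=O(1/n)$. Afterwards every $n$-box has at least $g(n)$ holes. Hence $g(n)/n^2\leq h_k+O(1/n)$, and we let $k\to\infty$.
\end{proof}

Holes will be filled using a weighted form of Alon's argument for independent transversals \cite{Alon}.

\begin{lemma}\label{lem:choice}
Suppose we have finitely many disjoint finite \emph{menus} of \emph{options}, and that the options of each menu have non-negative weights summing to $1$. Suppose that certain pairs of options from different menus \emph{clash}, and that the options clashing with any given option have total weight at most $1/8$. Then one option can be chosen from each menu so that no two chosen options clash.
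\end{lemma}

\begin{proof}
Choose independently according to the weights. For a clashing pair $e$, let $B_e$ be the event that both its options are chosen. The events involving a given menu have total probability at most $1/8$. Write $f\sim e$ if $f\neq e$ and the two pairs involve a common menu. Then $B_e$ is mutually independent of the other events $B_f$ with $f\not\sim e$.

By the Local Lemma \cite[Lemma~5.1.1]{AS}, all the events can be avoided if there are $x_e\in[0,1)$ with $\Pr(B_e)\leq x_e\prod_{f\sim e}(1-x_f)$ for all $e$. The choice $x_e=2\Pr(B_e)$ works, because the product is at least $1-2(1/8+1/8)=1/2$.
\end{proof}

\subsection{The periodic colouring}

\begin{proof}[Proof of Theorem~\ref{thm:periodic}]
It suffices to prove the second statement. Let $K=(2k)^{C_0}$, where the integer $C_0\geq2$ is chosen below, and let $C=C_0+\lceil\log_2(2a+1)\rceil$. Then $n\geq(2a+1)K$. By \eqref{eq:metric}, distinct vertices in the same orbit of $n\Z^2$ are at distance greater than $K$.

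Trim the given colouring of the $n$-box and repeat it with period $n$. Consider a ball of radius $i$, where $k<i\leq K$. It lies in a box of side $2ai+1\leq n$, which meets at most four copies of the $n$-box. The holes in the ball that formerly had colour $j$ thus lie in at most sixteen rectangles with sides at most $2ai+1$ and $aj$, each inside one copy. By Lemma~\ref{lem:count} there are $O(i/j)$ of them. Summing over $j\leq k$, the ball contains $O(i\log 2k)$ holes.

Give each orbit of holes the menu of colours $k+1,\ldots,K$. Colour $i$ has weight $1/(\Lambda i)$, where
\[ \Lambda=\sum_{k<i\leq K}\frac1i\geq(C_0-1)\log 2k. \]
Two options clash if they give the same colour $i$ to different orbits at distance at most $i$. The options clashing with a given one have total weight
\[ O(i\log 2k)/(\Lambda i)=O(1/(C_0-1)). \]
This is at most $1/8$ for a suitable $C_0$ depending only on $a$ and $p$. Lemma~\ref{lem:choice} now fills all the holes, and the result is a packing $K$-colouring of period $n$.
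\end{proof}

\subsection{The density criterion}

For Theorem~\ref{thm:density} there are no unused colours to spend on the holes. Instead each hole takes a colour that is already in use, and evicts the nearby vertices of that colour. The point is to choose these colours so that the evicted vertices are far apart. This is possible because an optimal partial colouring has few holes at every scale.

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Clearly (iii) implies (ii). If (ii) holds, then Lemma~\ref{lem:count} gives $h=O(m^{-2})$ for all $m$, so (i) holds.

Assume (i) and fix $m$. The series $\sum 1/(i\log 2i)$ diverges, so we can choose $K>m$ with
\[ \Lambda=\sum_{m<i\leq K}\frac{1}{i\log 2i}\geq C_1m^2, \]
where $C_1$ is a large constant depending only on $a$ and $p$. Put $n=(2a+1)K$. As before, distinct vertices in the same orbit of $n\Z^2$ are at distance greater than $K$. Among all partial $n$-colourings of $G$ with period $n$, fix one with the fewest orbits of holes.

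\emph{The holes are sparse at every scale.} Let $Q$ be an $r$-box with $r\leq n$. Since $h=0$, Lemma~\ref{lem:box} gives a partial $r$-colouring of $Q$ with $O(r)$ holes. After trimming it has $O(r\log 2r)$ holes. The translates of $Q$ by $n\Z^2$ are disjoint, so we could overwrite all of them with this colouring and obtain another partial $n$-colouring of period $n$. By minimality, the fixed colouring has $O(r\log 2r)$ holes in $Q$. Therefore
\begin{equation}\label{eq:sparse}
\text{every ball of radius $i\leq K$ contains $O(i\log 2i)$ holes.}
\end{equation}

\emph{The options.} For each orbit $H$ of holes, take the menu of options $(H,i)$ with $m<i\leq K$. Give $(H,i)$ the weight $1/(\Lambda i\log 2i)$. By \eqref{eq:sparse}, for every vertex $y$ and every fixed $j$,
\begin{equation}\label{eq:load}
\text{the options $(H',j)$ with $\dist(y,H')\leq j$ have total weight $O(1/\Lambda)$.}
\end{equation}
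Let $D(H,i)$ be the set of vertices of colour $i$ within distance $i$ of $H$. By Lemma~\ref{lem:count} it is a union of $O(1)$ orbits. For $H\neq H'$, let $(H,i)$ and $(H',j)$ clash if
\begin{itemize}
\item[(a)] $i=j$ and $\dist(H,H')\leq i$; or
\item[(b)] some vertex of $D(H',j)$ is within distance $m$ of $D(H,i)$.
\end{itemize}

Fix $(H,i)$. The options clashing with it through (a) have total weight $O(1/\Lambda)$, by \eqref{eq:load} applied to a vertex of $H$. For (b), the vertices within distance $m$ of $D(H,i)$ form $O(m^2)$ orbits, and we pick a representative of each. If $(H',j)$ clashes through (b), then some representative $y$ lies in $D(H',j)$. This forces $j$ to be the colour of $y$, and $\dist(y,H')\leq j$. By \eqref{eq:load}, the total weight of all clashing options is $O(m^2/\Lambda)=O(1/C_1)$. This is at most $1/8$ when $C_1$ is large.

\emph{The recolouring.} By Lemma~\ref{lem:choice} we can choose options $(H,i_H)$ without clashes. For each $H$, erase the colour from $D(H,i_H)$ and give colour $i_H$ to $H$. Two new vertices of colour $i$ are at distance greater than $i$: by (a) if they lie in different orbits, and by the choice of $n$ otherwise. Every old vertex of colour $i$ within distance $i$ of a new one has been erased. So we have a partial $n$-colouring of period $n$, whose holes are exactly the erased vertices.

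Let $y\in D(H,i_H)$ and $y'\in D(H',i_{H'})$ be distinct. If $H\neq H'$, then $\dist(y,y')>m$ by (b). If $H=H'$, then both formerly had colour $i_H>m$, so again $\dist(y,y')>m$. The holes thus form an $m$-packing, which proves (iii).
\end{proof}

\begin{corollary}\label{cor:algorithm}
There is an algorithm which, given a two-dimensional lattice $G$ and an integer $m\geq1$, always halts with either a periodic $m$-relaxed colouring of $G$ or a proof that $h(G)>0$, and hence that $\chi_p(G)=\infty$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:box} gives a computable $C_2$ with $g(n)\leq hn^2+C_2n$ for all $n$. It also shows that $h>0$ if and only if $g(n)>C_2n$ for some $n$. Search in parallel for such an $n$ and for a periodic $m$-relaxed colouring. By Theorem~\ref{thm:density}, at least one search succeeds.
\end{proof}

\section{Encoding and self-correction}\label{sec:three}

A \emph{rule} in dimension $d$ consists of a finite alphabet $\Sigma$ and a set $R\subseteq\Sigma^{d+1}$. A \emph{configuration} is any map $s:\Z^d\to\Sigma$. A point $x$ is a \emph{fault} of $s$ if
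\[ (s(x),s(x+e_1),\ldots,s(x+e_d))\notin R. \]
A finite set $W$ of Wang tiles is a rule in dimension $2$, whose fault-free configurations are the tilings of the plane. Berger \cite{Berger} proved that it is undecidable whether a given $W$ tiles the plane, and that some $W$ tiles the plane but has no periodic tiling.

\subsection{The encoding}

We first turn a rule into a lattice in which every fault costs many colours.

\begin{lemma}\label{lem:encoding}
From a rule $R$ in dimension $d$ and an integer $M\geq1$ one can compute a $d$-dimensional lattice $G(R,M)$ with the following properties.
\begin{itemize}
\item[(a)] If $R$ has a fault-free configuration, then $\chi_p(G(R,M))\leq9$.
\item[(b)] Every $10$-relaxed colouring determines a configuration, which is periodic if the colouring is. For each fault $x$ of this configuration, at least $M$ different colours occur in the union of the cells $x,x+e_1,\ldots,x+e_d$.
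\item[(c)] Vertices in cells $x$ and $x'$ are at distance at most $4\|x-x'\|_1+14$.
\end{itemize}
\end{lemma}

\begin{proof}
We begin with a standard reduction from satisfiability to proper $4$-colouring. Fix a surjection $\{0,1\}^q\to\Sigma$ with $q\geq1$, and express $R$ as a formula in conjunctive normal form on $(d+1)q$ bits. Build a finite graph $J$ from a clique $\pi_1\pi_2\pi_3\pi_4$ as follows.
\begin{itemize}
\item For each bit take adjacent \emph{literal vertices} $y$ and $\bar y$, both joined to $\pi_3$ and $\pi_4$, and a vertex $y^\circ$ joined to $\pi_2,\pi_3,\pi_4$. Call $(y,y^\circ)$ the \emph{terminal pair} of the bit.
\item For each clause, repeat literals until their number is odd and at least $3$. Take a cycle with one vertex for each occurrence, and join that vertex to $\pi_1$ and to the corresponding literal vertex.
\end{itemize}
In a proper $4$-colouring of $J$, read a bit as true when $y$ and $y^\circ$ have the same colour. True literals then have the colour of $\pi_1$, and false literals that of $\pi_2$. Every clause is satisfied, since otherwise its odd cycle would have only two colours available. Conversely, every satisfying assignment arises from a proper colouring in which each $\pi_i$ has colour $i$. On each cycle, use colour $2$ at one true literal and alternate $3$ and $4$ elsewhere. In this colouring every $y^\circ$ has colour $1$, and $y$ has colour $1$ or $2$ according to its bit.

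Form a periodic graph $F$ by placing $q$ terminal pairs in each cell. For each $x\in\Z^d$, add a copy $J_x$ of $J$ whose terminal pairs are those of the cells $x,x+e_1,\ldots,x+e_d$, and whose other vertices lie in cell $x$. A fault-free configuration gives a proper $4$-colouring of $F$.

To build $G(R,M)$, take $M$ disjoint copies of $K_6$ for each vertex $f$ of $F$, in the cell of $f$. Call them the \emph{sites} of $f$, and mark one vertex of each as its \emph{root}. Add one \emph{hub} vertex to each cell. Join the following pairs by \emph{wires}, which are new paths of length $4$:
\begin{itemize}
\item any two roots that belong to adjacent vertices of $F$;
\item each root and the hub of its cell;
\item the hubs of cells $x$ and $x+e_j$, for all $x$ and $j$.
\end{itemize}
Assign the inner vertices of each wire to the cell of one of its ends, consistently under translation. The result is a lattice. Every vertex is within distance $7$ of the hub of its cell, which gives (c).

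For (a), let $\varphi:V(F)\to[4]$ be a proper colouring. Give roots and hubs colour $3$, and colour the inside of each wire $1,2,1$. In each site of $f$, give the five other vertices the colours $1,2,4,5$ and $5+\varphi(f)$. Colour $1$ is independent. Vertices of colour $2$ are at distance at least $3$, those of colour $3$ at distance at least $4$, and those of colour $4$ or of colour $5$ at distance at least $6$. If two sites share a colour from $\{6,7,8,9\}$, then no wire joins their roots. The roots are then at distance at least $8$, and the two vertices of that colour are at distance at least $10$.

For (b), take a $10$-relaxed colouring, and call the largest colour in a site its \emph{top}. Every top is at least $6$. Sites of adjacent vertices of $F$ have different tops, because all their vertices are within distance $6$ of each other. Let $\varphi(f)$ be the least top among the sites of $f$. Then $\varphi$ is a proper colouring of $F$. Read each bit as true when $\varphi(y)=\varphi(y^\circ)$. This defines a configuration, which is periodic if the colouring is.

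If $\varphi\leq9$ on $J_x$, then $\varphi$ is a proper $4$-colouring of $J_x$, so $x$ is not a fault. Thus, if $x$ is a fault, some vertex of $J_x$ has $M$ sites whose tops are all at least $10$. The vertices of these sites are within distance $10$ of each other through the hub, so the $M$ tops are different.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $W$ tile the plane, but not periodically, and take $G=G(W,M)$. Then $\chi_p(G)\leq 9$. A periodic packing colouring determines a periodic configuration, which must have a fault. So the colouring uses at least $M$ colours.
\end{proof}

\subsection{A self-correcting rule}

A fixed cost per fault cannot by itself exclude all colourings. We need a rule that simulates itself at a larger scale, in such a way that one simulated fault requires many real faults. The general plan is that of \cite{Gacs,DRS}. In three dimensions it can be carried out explicitly, without Turing machines, and with the tolerance that we need.

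\begin{proposition}\label{prop:rule}
There is an absolute constant $N\geq20$ such that, from every non-empty Wang tile set $W$, one can compute a rule $R$ in dimension $3$ with the following properties.
\begin{itemize}
\item[(a)] If $W$ tiles the plane, then $R$ has a fault-free configuration.
\item[(b)] Every fault-free configuration yields a tiling by $W$, which is periodic if the configuration is.
\item[(c)] There is a map $s\mapsto s^*$ on configurations, taking periodic ones to periodic ones, such that for every fault $x$ of $s^*$ the cube $Nx+[-3N,3N]^3$ contains at least $2\cdot9^3N$ faults of $s$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{The rule.} Let $N=20b$, where $b$ is a large integer, and put
\[ T=[20]^3,\qquad U=(\Z/N\Z)^3\times T\times W,\qquad\Sigma=U^5. \]
The three components of an element of $U$ are its \emph{address}, \emph{label} and \emph{tile}. The five components of a symbol of $\Sigma$ are its \emph{registers} $u,v_0,v_1,v_2,v_3$. At a point $x$ the rule inspects twenty registers $z_1,\ldots,z_{20}$. Here $z_1,\ldots,z_5$ are the registers at $x$, in the order just given, and $z_{5j+1},\ldots,z_{5j+5}$ are those at $x+e_j$.

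For an address $c$, written with coordinates in $\{0,\ldots,N-1\}$, put
\[ t_0(c)=1,\qquad t_\alpha(c)=\lfloor c_\alpha/b\rfloor+1\quad(\alpha\in[3]), \]
and let $t(c)=(t_1(c),t_2(c),t_3(c))\in T$. Thus $t$ cuts a cube of side $N$ into \emph{blocks} of side $b$, indexed by $T$. The intention is that such a cube represents one point of a coarser configuration, and that $v_\alpha$ at address $c$ holds the coarse register $z_{t_\alpha(c)}$. Let $t^\dagger=(3,4,5)$, the indices of the registers $v_1,v_2,v_3$ at $x$.

Write $u=(c,\mu,w)$. In (R1)--(R3), $j$ ranges over $[3]$ and a prime marks a register at $x+e_j$. We impose the following conditions at $x$.
\begin{itemize}
\item[(R1)] The address of $u'$ is $c+e_j$. If $j\leq2$, the tile of $u'$ fits next to $w$ in direction $e_j$.
\item[(R2)] For $0\leq\alpha\leq3$: if $c_j\neq N-1$ and $t_\alpha(c+e_j)=t_\alpha(c)$, then $v'_\alpha=v_\alpha$.
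\item[(R3)] For $\alpha,\beta\in[3]$: if $c_j=N-1$, $t_\beta(c+e_j)\leq5$ and $t_\alpha(c)=5j+t_\beta(c+e_j)$, then $v'_\beta=v_\alpha$.
\item[(R4)] For $0\leq\alpha,\beta\leq3$: if $t_\alpha(c)=t_\beta(c)$, then $v_\alpha=v_\beta$.
\item[(R5)] If $t(c)\neq t^\dagger$, then $\mu=t(c)$. If $t(c)=t^\dagger$, then $\mu$ is the label of $v_0$.
\end{itemize}
Fixing the indices $j,\alpha,\beta$ splits these into \emph{elementary conditions}. Each of them mentions $z_1=u$ and at most two other registers. For $t=(t_1,t_2,t_3)\in T$ with distinct entries, let $P_t\subseteq U^3$ be the set of values of $(z_{t_1},z_{t_2},z_{t_3})$ that satisfy every elementary condition mentioning only registers among these three. For all other $t$ let $P_t=U^3$. The last condition is
\begin{itemize}
\item[(R6)] $(v_1,v_2,v_3)\in P_\mu$.
\end{itemize}
The sets $P_t$ depend only on (R1)--(R5), so the definition is not circular. The rule $R$ is the conjunction of (R1)--(R6). Part (b) follows from (R1), by reading the tiles of $u$ on $\Z^2\times\{0\}$.

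\emph{Proof of (a).} Fix a tiling $\omega$ by $W$. Given any configuration $s$, define its \emph{expansion} at the point $y=Nx+c$, where $c\in\{0,\ldots,N-1\}^3$, as follows. The register $v_\alpha$ is the register $z_{t_\alpha(c)}$ inspected at $x$ in $s$. The register $u$ has address $c$, tile $\omega(y_1,y_2)$, and the label prescribed by (R5). Whatever $s$ is, its expansion satisfies (R1)--(R5) everywhere. For (R3), note that $z_{5j+\rho}$ at $x$ is $z_\rho$ at $x+e_j$ when $\rho\leq5$.

If $t(c)\neq t^\dagger$, then (R6) holds at $y$ whenever $s$ satisfies (R1)--(R5) at $x$. If $t(c)=t^\dagger$, then $\mu,v_1,v_2,v_3$ at $y$ are the same as in $s$ at $x$, so (R6) holds at $y$ exactly when it holds in $s$ at $x$. It follows that expanding any configuration twice produces a point that is not a fault. It also follows that a non-fault expands to a cube of $N^3$ non-faults. Further expansions give arbitrarily large fault-free cubes, and compactness gives a fault-free configuration.

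\emph{Definition of $s^*$.} The \emph{phase} of a point $y$ is $y-c$ modulo $N$, where $c$ is the address of $u$ at $y$. For $x\in\Z^3$, find the most frequent phase on $Nx+[0,N)^3$. Here and below, ties are broken by a fixed order. Let $Q_x$ be the unique cube $o+[0,N)^3$ that contains $Nx$ and has $o$ congruent to this phase. Cut $Q_x$ into blocks according to the value of $t(y-o)$. For $\rho\in[20]$, let $\zeta_\rho(x)$ be the most frequent value of $v_1$ on the block $(\rho,\rho,\rho)$ of $Q_x$. Put
\[ s^*(x)=(\zeta_1(x),\ldots,\zeta_5(x)). \]
If $s$ has period $n$, then translations by $Nn\Z^3$ preserve both $s$ and the phases, so $s^*$ has period $n$.

\emph{Proof of (c).} Suppose that $\Omega=Nx+[-3N,3N]^3$ contains fewer than $2\cdot9^3N=O(b)$ faults of $s$. We show that $x$ is not a fault of $s^*$, provided $b$ is large. All implied constants below are absolute, so $b$ does not depend on $W$.

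Let $B\subseteq\Omega$ be a cuboid with all sides at least $b$. Choose two points of $B$ independently and uniformly, and join them by the path that corrects the first, then the second, then the third coordinate. A given point lies on each of the three legs with probability at most $b^{-2}$. So the path meets a fault with probability $O(1/b)$. Some starting point does at least as well as this average, and $|B|=O(b^3)$. Hence $B$ has a \emph{core}: a set of non-faults, connected by unit steps within $B$, that contains all but $O(b^2)$ points of $B$.

By (R1) the phase is constant on every core. Since $|B|\geq b^3$, every core meets the core of $\Omega$, so all cores have the same phase. This is therefore the phase selected for $x$ and for each $x+e_j$. Thus $Q_{x+e_j}=Q_x+Ne_j$, and all four of these cubes lie in $\Omega$. Moreover, the address of any core point in one of these cubes is its position in that cube.

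Let $x'$ be $x$ or one of the $x+e_j$. The points of $Q_{x'}$ whose position has $t_\alpha=\rho$ form a \emph{slab}; for $\alpha=0$ and $\rho=1$ this is the whole cube. By (R2), $v_\alpha$ is constant on the core of this slab. All slabs with the same $\rho$ contain the block $(\rho,\rho,\rho)$, and all but $O(b^2)$ points of that block lie in all their cores. By (R4) their constants agree, and so they equal $\zeta_\rho(x')$.

Call a point of $Q_{x'}$ \emph{good} if it lies in the cores of all four slabs that contain it. All but $O(b^2)$ points of $Q_{x'}$ are good. A good point is not a fault, its address $c$ is its position, and it satisfies
\begin{equation}\label{eq:good}
v_\alpha=\zeta_{t_\alpha(c)}(x')\qquad(0\leq\alpha\leq3).
\end{equation}

Next fix $j\in[3]$ and $\rho\in[5]$, and let $\{\alpha,\beta\}=[3]\setminus\{j\}$. Let $B$ be the block of $Q_x$ with $t_j=20$, $t_\alpha=5j+\rho$ and $t_\beta=\rho$. Let $B'=B+be_j$, which is a block of $Q_{x+e_j}$. Consider the function equal to $v_\alpha$ on $B$ and to $v_\beta$ on $B'$. By (R2) and (R3) it is constant on the core of $B\cup B'$. This core contains good points of both blocks, so \eqref{eq:good} gives
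\[ \zeta_{5j+\rho}(x)=\zeta_\rho(x+e_j). \]
Therefore the twenty registers inspected at $x$ in $s^*$ are $\zeta_1(x),\ldots,\zeta_{20}(x)$.

For $t\neq t^\dagger$, apply (R5), (R6) and \eqref{eq:good} at a good point of block $t$ of $Q_x$. This gives $(\zeta_{t_1}(x),\zeta_{t_2}(x),\zeta_{t_3}(x))\in P_t$. Every elementary condition is part of the definition of some $P_t$ with $t_1=1$, and such a $t$ differs from $t^\dagger$. So $s^*$ satisfies (R1)--(R5) at $x$. Finally, at a good point of block $t^\dagger$, the label $\mu$ is the label of $\zeta_1(x)$, and $(v_1,v_2,v_3)=(\zeta_3(x),\zeta_4(x),\zeta_5(x))$. Condition (R6) at that point is exactly (R6) for $s^*$ at $x$.
\end{proof}

\subsection{The lower bound}

It remains to show that the number of colours forced by a fault grows with the scale of the fault.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
First let $d=3$. Given a non-empty tile set $W$, take $N$ and $R$ from Proposition~\ref{prop:rule}, and let $G_W=G(R,200N)$. If $W$ tiles the plane, then $\chi_p(G_W)\leq9$.

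Conversely, suppose that $G_W$ has a $10$-relaxed colouring. Let $s_0$ be the configuration given by Lemma~\ref{lem:encoding}(b), and let $s_{\ell+1}=s_\ell^*$. Let $Z_\ell(x)$ be the union of the cells in $N^\ell x+[-4N^\ell,4N^\ell]^3$. We claim that
\begin{equation}\label{eq:cost}
\text{if $x$ is a fault of $s_\ell$, then at least $200N^{\ell+1}$ colours occur in $Z_\ell(x)$.}
\end{equation}
For $\ell=0$ this is Lemma~\ref{lem:encoding}(b).

Suppose that \eqref{eq:cost} holds for $\ell$, and let $x$ be a fault of $s_{\ell+1}$. By Proposition~\ref{prop:rule}(c), the cube $Nx+[-3N,3N]^3$ contains $2N$ faults $y$ of $s_\ell$ that are all congruent modulo $9\Z^3$. Their regions $Z_\ell(y)$ are pairwise disjoint. They lie in $Z_{\ell+1}(x)$, since $3N^{\ell+1}+4N^\ell\leq4N^{\ell+1}$.

By Lemma~\ref{lem:encoding}(c), any two vertices of $Z_{\ell+1}(x)$ are at distance at most $96N^{\ell+1}+14\leq100N^{\ell+1}$. So a colour greater than $100N^{\ell+1}$ occurs at most once in $Z_{\ell+1}(x)$. By the inductive hypothesis, each of the $2N$ regions contains at least $100N^{\ell+1}$ such colours. Together they contain at least $200N^{\ell+2}$ different colours, which proves \eqref{eq:cost}.

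The colouring uses finitely many colours, so $s_\ell$ is fault-free for all large $\ell$. Hence $W$ tiles the plane. If the colouring is periodic, then so is every $s_\ell$, and $W$ has a periodic tiling.

For (i), choose $W$ that tiles the plane but not periodically. For (ii), we have shown that $\chi_p(G_W)\leq9$ when $W$ tiles the plane, and that $\chi_p(G_W)=\infty$ otherwise. Now apply Berger's theorem.

For $d>3$, take copies of $G_W$ indexed by $\Z^{d-3}$, and join corresponding hubs of neighbouring copies by wires. Roots in different copies are at distance at least $12$, so the colouring of Lemma~\ref{lem:encoding}(a) remains valid. Any $10$-relaxed colouring restricts to one of $G_W$, and the restriction of a periodic colouring is periodic. Both conclusions follow as before.
\end{proof}

\section{Discussion}

The change between dimensions two and three has a simple source. Making a colouring periodic creates seams of dimension $d-1$, and colour $i$ can cover a proportion of order $i^{1-d}$ of a flat seam. The sum of these proportions diverges when $d=2$ and converges when $d\geq3$.

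One consequence concerns certificates. By Theorem~\ref{thm:periodic}, a search through larger tori and larger palettes, such as can be run with a SAT-solver, eventually colours every two-dimensional lattice that can be coloured. Our bounds are far too large to guide such a search in practice. In three dimensions no effective system of certificates can do the same. The tile sets that do not tile the plane are recursively enumerable, so by Berger's theorem those that do are not. By our reduction, neither are the three-dimensional lattices with finite packing chromatic number.

Theorem~\ref{thm:density} leaves one case open. We do not know whether there is a two-dimensional lattice with $h(G)=0$ and $\chi_p(G)=\infty$. If there is none, then Theorem~\ref{thm:periodic} and Lemma~\ref{lem:box} make finiteness of $\chi_p$ decidable in two dimensions.

Removing the extra colour would require more than the linear growth of the packing distances, which is all that our proof uses about them. Consider the lattice on $\Z^2$ whose distance is the maximum norm, and allow $2^j$ colours of packing distance $2^j-1$ for each $j\geq1$. The $i$th colour then has packing distance between $i/2$ and $i$. A colour of the $j$th group has upper density at most $4^{-j}$, so finitely many colours never cover the lattice. Yet by giving each colour of the $j$th group an unused coset of $2^j\Z^2$, the first $\ell$ groups cover density $1-2^{-\ell}$.

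Finally, the lattices of Theorem~\ref{thm:three} have very large degrees. Every subgraph of the square lattice inherits the periodic $15$-colouring of \cite{MRCM}. It would be interesting to know whether some periodic subgraph of the cubic lattice has a packing colouring but no periodic one.

\end{document}
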